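# A projection method for co-coercive variational inequalities with freely varying parameters beyond the bound 4c

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods that move along the residual $u-P_\Omega[u-\beta_kF(u)]$ are known to solve solvable variational inequalities with a $c$-co-coercive mapping when $\beta_k$ varies freely in an interval $[\beta_l,\beta_u]\subset(0,4c)$. We show that it is the length of this interval that matters, not its position. With explicit step sizes $\alpha_k\le1$, the iterates converge for every choice of $\beta_k$ in any interval $[\beta_l,\beta_u]\subset(0,\infty)$ of length at most $(4+2\sqrt2)c$. For lengths below $4c$ and suitable steps, the last residual is $o(1/\sqrt k)$. Conversely, there is an absolute constant $K$ such that, on every interval of length at least $Kc$ and for every fixed value of $\alpha_k\beta_k$, the method fails for some affine problem and some sequence $\{\beta_k\}$.

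**Keywords:** Variational inequalities; Projection methods; Co-coercive mappings; Regularized gap function; Global convergence

## 1. Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a mapping $F:\Omega\to R^n$, the variational inequality $\mathrm{VI}(F,\Omega)$ asks for a point $u^*\in\Omega$ with

$$\langle F(u^*),u-u^*\rangle\ge0,\quad\forall u\in\Omega. \tag{1}$$

Complementarity problems and many equilibrium models take this form; see Facchinei and Pang [2]. We assume throughout that the solution set $\Omega^*$ is nonempty and that $F$ is co-coercive with modulus $c>0$:

$$\langle F(u)-F(v),u-v\rangle\ge c\|F(u)-F(v)\|^2,\quad\forall u,v\in\Omega. \tag{2}$$

The method of Goldstein [3] and Levitin and Polyak [4] is the case $\alpha_k=1$ of the recursion

$$u^{k+1}=P_\Omega[u^k-\alpha_ke(u^k,\beta_k)],\qquad e(u,\beta)=u-P_\Omega[u-\beta F(u)]. \tag{3}$$

The descent methods of Han and Lo [5] and of Li, Liao and Yuan [6] rest on the inequality

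$$\langle u-u^*,e(u,\beta)\rangle\ge\Big(1-\frac{\beta}{4c}\Big)\|e(u,\beta)\|^2. \tag{4}$$

It implies that (3) converges, however the $\beta_k$ are selected, provided

$$\beta_k\in[\beta_l,\beta_u]\subset(0,4c),\qquad \alpha_k=\gamma\Big(1-\frac{\beta_k}{4c}\Big),\quad\gamma\in(0,2). \tag{5}$$

This freedom allows $\beta_k$ to be tuned during the computation.

Yan, Han and Sun [1] combined $e(u^k,\beta_k)$ with a second direction. Their main theorem [1, Theorem 4.2] asserts global convergence, again for $[\beta_l,\beta_u]\subset(0,4c)$. Their argument needs both weights in the combination to be nonnegative. Under that constraint their optimal step is exactly (3) with (5); see Remark 3.2.

The bound $4c$ persists in the later theory of relaxed forward–backward splitting, as in Bartz, Dao and Phan [7, Corollary 4.4], Giselsson [8], and Aragón-Artacho and Torregrosa-Belén [9]. Larger parameters have been treated under other hypotheses. Fukushima [10] allows any fixed $\beta$ in a line search method for differentiable, strongly monotone mappings. When $F$ is a gradient, the objective function controls the iteration and large varying parameters are possible; see Salzo [11]. For a general co-coercive mapping, Abbas and Attouch [12, Remark 4.3] asked whether the continuous-time method needs any restriction on a fixed parameter.

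In this paper we keep assumption (2) and the free choice of $\beta_k$, and we determine the usable intervals up to an absolute constant.

* With explicit steps $\alpha_k\le1$, the condition $\beta_u<4c$ can be replaced by
$$\beta_u-\beta_l\le(4+2\sqrt2)c\approx6.83c. \tag{6}$$
There is no upper bound on $\beta_u$, and the permitted length tends to $8c$ as $\beta_u\to\infty$. For lengths below $4c$, a further bound on the steps gives a rate for the last iterate (Theorem 4.2 and Remark 3.1).
* A length of order $c$ is the most one can allow. If $\beta_u-\beta_l\ge Kc$, with $K$ an absolute constant, then no fixed value of $\alpha_k\beta_k$ ensures convergence for all problems and all selections (Theorem 5.1). This holds even when $\beta_u/\beta_l$ is arbitrarily close to one.

Our merit function contains the regularized gap function of Fukushima [10]. Gap functions, alone or added to the squared distance, have served as Lyapunov functions for projected dynamical systems with a fixed parameter [13,14]. The new point is an estimate of the gap function with one parameter along the residual formed with another. The use of rotating cycles to refute convergence appears in Goujaud, Taylor and Dieuleveut [15]. Our cycle superposes many frequencies and modulates the parameter.

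Section 2 collects facts on residuals and gap functions. Section 3 states the algorithm, and Section 4 proves its convergence. Section 5 constructs the counterexamples, and Section 6 concludes.

## 2. Preliminaries

For $y\in\Omega$, let $N_\Omega(y)=\{\nu:\langle\nu,x-y\rangle\le0\ \ \forall x\in\Omega\}$. Then $y=P_\Omega[z]$ if and only if $z-y\in N_\Omega(y)$. In particular, $u\in\Omega^*$ if and only if $e(u,\beta)=0$. By (2), $F$ is Lipschitz continuous.

For $u\in\Omega$ and $\beta>0$, write

$$y_\beta=P_\Omega[u-\beta F(u)],\quad w_\beta=\frac{y_\beta-u}{\beta},\quad\nu_\beta=-F(u)-w_\beta,\quad q_\beta=\langle\nu_\beta,w_\beta\rangle. \tag{7}$$

Thus $e(u,\beta)=-\beta w_\beta$, $\nu_\beta\in N_\Omega(y_\beta)$, and $q_\beta\ge0$.

**Definition 2.1** ([10])**.** The regularized gap function with parameter $b>0$ is

$$f_b(u)=\max_{x\in\Omega}\Big\{\langle F(u),u-x\rangle-\frac1{2b}\|u-x\|^2\Big\},\quad u\in\Omega.$$

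The maximum is attained at $x=y_b$, so

$$f_b(u)=bq_b+\frac b2\|w_b\|^2. \tag{8}$$

Hence $f_b$ is continuous and nonnegative on $\Omega$, and it vanishes on $\Omega^*$. By its definition, it is nondecreasing in $b$.

**Lemma 2.1.** *If $v,y\in\Omega$ and $\nu\in N_\Omega(y)$, then*

$$f_b(v)\le\langle\nu,y-v\rangle+\frac b2\|F(v)+\nu\|^2.$$

**Proof.** For $x\in\Omega$,

$$\langle F(v),v-x\rangle=\langle\nu,x-v\rangle+\langle F(v)+\nu,v-x\rangle\le\langle\nu,y-v\rangle+\frac b2\|F(v)+\nu\|^2+\frac{\|v-x\|^2}{2b}.\qquad\square$$

**Lemma 2.2.** *Let $0<\beta\le b$ and $\delta=w_\beta-w_b$. Then $\langle\delta,w_\beta\rangle\ge0$ and*

$$b\|\delta\|^2\le(b-\beta)\langle\delta,w_\beta\rangle.$$

**Proof.** We have $\nu_b-\nu_\beta=\delta$ and $y_b-y_\beta=(b-\beta)w_\beta-b\delta$. The displayed inequality is therefore $\langle\nu_b-\nu_\beta,y_b-y_\beta\rangle\ge0$. It gives the first assertion when $\beta<b$. When $\beta=b$, we have $\delta=0$. □

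## 3. The algorithm

**Algorithm 3.1**

**S0.** Take $u^0\in\Omega$, $\gamma\in(0,2)$, $0<\beta_l\le\beta_u$, and a number $b$ such that

$$b>2c,\qquad b\ge\beta_u,\qquad b-\beta_l<\Lambda:=8c\Big(1-\frac cb\Big). \tag{9}$$

Put $k=0$.

**S1.** Select any $\beta_k\in[\beta_l,\beta_u]$ and compute $e(u^k,\beta_k)$.

**S2.** Select a step size with

$$0<\alpha_k\le\min\{1,\gamma\alpha_k^*\},\qquad\alpha_k^*=\frac c{\beta_k}\Big(1-\frac{b-\beta_k}{\Lambda}\Big). \tag{10}$$

**S3.** Put $u^{k+1}=u^k-\alpha_ke(u^k,\beta_k)$, increase $k$ by one, and return to S1.

Since $\alpha_k\le1$, all iterates lie in $\Omega$ and S3 agrees with (3). Each iteration uses one value of $F$ and one projection. The selection in S1 may depend on the whole history.

**Remark 3.1.** Under (6), the choice $b=\max\{\beta_u,4c\}$ satisfies (9). Indeed, if $4c\le b\le(4+2\sqrt2)c$, then $b^2-8cb+8c^2\le0$, so $b-\beta_l<b\le\Lambda$. If $b>(4+2\sqrt2)c$, then $b=\beta_u$ and $\Lambda>(4+2\sqrt2)c$.

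The largest steps permitted by (10) are bounded away from zero. The steps $\alpha_k=\lambda/\beta_k$ are also permitted for every sufficiently small $\lambda>0$. When $\beta_u<4c$, the steps (5), which may exceed one, remain available as an alternative to (10).

**Remark 3.2.** We explain the relation to [1]. Put $e=e(u,\beta)$, $a=1-\beta/(4c)\in(0,1)$, $\bar u=P_\Omega[u-\theta ae]$ with $\theta\in(0,2)$, and $p=u-\bar u$. The method of [1] moves to $P_\Omega[u-\gamma(\eta e+\tau p)]$, where $(\eta,\tau)$ maximizes the concave function

$$\Phi(\eta,\tau)=2\eta a\|e\|^2+2\tau\big(\|p\|^2+\theta a^2\|e\|^2-\theta a\langle e,p\rangle\big)-\|\eta e+\tau p\|^2.$$

The proof that $\Phi$ bounds the decrease in squared distance [1, Lemma 4.5] requires $\eta,\tau\ge0$. At $(a,0)$ we have $\partial_\eta\Phi=0$ and

$$\partial_\tau\Phi=2\langle(u-\theta ae)-\bar u,\ (u-ae)-\bar u\rangle\le0,$$

because $u-ae\in\Omega$. So $(a,0)$ maximizes $\Phi$ over nonnegative weights, which gives (3) with (5).

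The sign constraint cannot be dropped from that argument. Take $\Omega=R\times R_+$, $F(u)=u$, $c=\beta=\gamma=1$, $\theta=3/2$ and $u=(1,4)$. The unconstrained formulas of [1] give $(\eta,\tau)=(35,-34)$ and the new point $(17/4,0)$. This point is farther than $u$ from the solution $0$, contrary to the estimate in [1, Theorem 4.1]. We use no result of [1] below.

**Remark 3.3.** For $\beta>4c$, the distance to a solution can increase along $-e(u,\beta)$. Identify $R^2$ with $\mathbb C$, choose $\vartheta\in(0,\pi/2)$ with $\beta\sin^2\vartheta>4c$, and let $F(u)=c^{-1}(\cos\vartheta)e^{i\vartheta}u$. This mapping satisfies (2).

Put $u=1$ and $z=u-\beta F(u)$. Let $\Omega$ be the half-plane that contains $u$ and whose boundary bisects the angle between $u$ and $z$ at the origin. Then $0\in\Omega^*$ and

$$\langle u,e(u,\beta)\rangle=1-\tfrac12(|z|+\operatorname{Re}z)<0.$$

Thus a merit function other than the distance is needed.

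## 4. Convergence analysis

Fix $b$ as in (9). We first study a single step. Let $u\in\Omega$, $0<\beta\le b$, $0<\alpha\le1$ and $\lambda=\alpha\beta<2c$. We omit the subscript $\beta$ in (7), so the new point is $u_+=u+\lambda w\in\Omega$. Put

$$\rho=\frac{c(b-\beta)}{\Lambda}.$$

The first lemma estimates $f_b$ along the direction formed with $\beta$.

**Lemma 4.1.** *(a) If $b-\beta\le4c-2\lambda$, then $f_b(u_+)\le f_b(u)-\lambda q$.*

*(b) If $\rho\le c-\lambda/2$, then*

$$f_b(u_+)\le f_b(u)-\lambda q+\frac{\lambda\rho}{b-2c}\|w\|^2.$$

**Proof.** Write $F(u_+)-F(u)=\lambda\varphi$ and $\delta=w-w_b$. By (2), $\langle\varphi,w\rangle\ge c\|\varphi\|^2$.

Apply Lemma 2.1 at $u_+$ with the pair $(y_b,\nu_b)$, and subtract (8). Since $F(u_+)+\nu_b=\lambda\varphi-w_b$ and $\nu_b=\nu+\delta$, we get

$$\frac{f_b(u_+)-f_b(u)}\lambda\le-q-\langle\delta,w\rangle-b\Big(\langle w_b,\varphi\rangle-\frac\lambda2\|\varphi\|^2\Big).$$

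Let $t$ be any number with $D:=4tc-2\lambda>0$. Then $t>0$, and

$$\langle w_b,\varphi\rangle-\frac\lambda2\|\varphi\|^2\ge\langle w_b-tw,\varphi\rangle+\frac D4\|\varphi\|^2\ge-\frac{\|w_b-tw\|^2}{D}.$$

As $w_b-tw=(1-t)w-\delta$, Lemma 2.2 yields

$$b\|w_b-tw\|^2\le b(1-t)^2\|w\|^2+\big(b-\beta-2b(1-t)\big)\langle\delta,w\rangle.$$

Consequently,

$$\frac{f_b(u_+)-f_b(u)}\lambda\le-q+\frac{b(1-t)^2}{D}\|w\|^2-\Big(1-\frac{b-\beta-2b(1-t)}D\Big)\langle\delta,w\rangle. \tag{11}$$

Recall that $\langle\delta,w\rangle\ge0$. The choice $t=1$ proves (a), and it also proves (b) when $\rho=0$.

For (b) with $\rho>0$, take $t=1-2\rho/b$. Then

$$D=4\Big(c-\frac\lambda2\Big)-\frac{8c\rho}b\ge\frac{4\rho(b-2c)}b>0.$$

Since $b-\beta=8\rho(1-c/b)$, we have

$$b-\beta-2b(1-t)=\frac{4\rho(b-2c)}b\le D,\qquad\frac{b(1-t)^2}D=\frac{4\rho^2}{bD}\le\frac\rho{b-2c}.$$

Substitution in (11) proves (b). □

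For $u^*\in\Omega^*$, define

$$d(u)=\tfrac12\|u-u^*\|^2+2c\langle F(u^*),u-u^*\rangle.$$

By (1), the second term is nonnegative on $\Omega$.

**Lemma 4.2.** *We have*

$$d(u_+)\le d(u)-\lambda\Big(c-\frac\lambda2\Big)\|w\|^2+\lambda(\beta-2c)q.$$

**Proof.** Let $g=F(u)-F(u^*)$. By (1) and (2), $\langle F(u),u-u^*\rangle\ge c\|g\|^2$. Since $\nu\in N_\Omega(y)$, we also have $\langle\nu,u^*-u\rangle\le\langle\nu,y-u\rangle=\beta q$. Using $w=-F(u)-\nu$, we obtain

$$\langle w,u-u^*\rangle\le-c\|g\|^2+\beta q,\qquad\langle F(u^*),w\rangle=-\|w\|^2-q-\langle g,w\rangle.$$

Therefore

$$\begin{aligned}\frac{d(u_+)-d(u)}\lambda&=\langle w,u-u^*\rangle+\frac\lambda2\|w\|^2+2c\langle F(u^*),w\rangle\\&\le-c\|g+w\|^2-\Big(c-\frac\lambda2\Big)\|w\|^2+(\beta-2c)q.\qquad\square\end{aligned}$$

The negative term in each lemma offsets the possibly positive term in the other. This leads to the merit function

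$$V(u)=d(u)+(b-2c)f_b(u).$$

It is continuous on $\Omega$ and satisfies $V(u^*)=0$ and $V(u)\ge\frac12\|u-u^*\|^2$.

**Theorem 4.1.** *Let $F$ satisfy (2), and let $u^*\in\Omega^*$. The iterates of Algorithm 3.1 satisfy*

$$V(u^{k+1})\le V(u^k)-C_0\frac{\alpha_k}{\beta_k}\|e(u^k,\beta_k)\|^2,\qquad C_0=c\Big(1-\frac\gamma2\Big)\Big(1-\frac{b-\beta_l}\Lambda\Big)>0. \tag{12}$$

**Proof.** At iteration $k$, condition (10) gives $\lambda\le\gamma(c-\rho)<2c$. Hence

$$c-\frac\lambda2-\rho\ge\Big(1-\frac\gamma2\Big)(c-\rho)\ge C_0,$$

and Lemma 4.1(b) applies. Multiplying it by $b-2c$ and adding Lemma 4.2 gives

$$V(u_+)\le V(u)-\lambda\Big(c-\frac\lambda2-\rho\Big)\|w\|^2-\lambda(b-\beta)q.$$

Finally, $q\ge0$ and $\lambda\|w\|^2=(\alpha/\beta)\|e(u,\beta)\|^2$. □

**Theorem 4.2.** *Let $F$ be co-coercive on $\Omega$ with modulus $c$, and let $\Omega^*\ne\emptyset$. Run Algorithm 3.1 with any sequence $\{\beta_k\}\subset[\beta_l,\beta_u]$ and with $\inf_k\alpha_k>0$.*

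*(a) The sequence $\{u^k\}$ converges to a solution of $\mathrm{VI}(F,\Omega)$, and $\sum_k\|e(u^k,\beta_k)\|^2<\infty$.*

*(b) If, in addition, $b-\beta_k\le4c-2\alpha_k\beta_k$ for all $k$, then $f_b(u^k)$ is nonincreasing, and*

$$f_b(u^k)=o(1/k),\qquad\|e(u^k,\beta_k)\|=o(1/\sqrt k).$$

**Proof.** (a) By (12), the iterates are bounded and the squared residuals are summable. Take a subsequence along which $(u^k,\beta_k)\to(\tilde u,\tilde\beta)$. Continuity gives $e(\tilde u,\tilde\beta)=0$, so $\tilde u\in\Omega^*$.

Now form $V$ with $u^*=\tilde u$. The sequence $V(u^k)$ is nonincreasing and tends to zero along the subsequence. Hence $V(u^k)\to0$ and $u^k\to\tilde u$.

(b) Let $w^k$ and $q^k$ be the quantities (7) at $(u^k,\beta_k)$. By Lemma 4.1(a), $f_b(u^k)$ is nonincreasing and $\sum_kq^k<\infty$. Lemma 2.1 gives

$$f_b(u^k)\le\beta_kq^k+\frac b2\|w^k\|^2,$$

so $\sum_kf_b(u^k)<\infty$. A nonnegative, nonincreasing, summable sequence is $o(1/k)$. Finally, (8) gives

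$$\|e(u^k,\beta_k)\|^2\le2\beta_kf_{\beta_k}(u^k)\le2bf_b(u^k).\qquad\square$$

The condition in (b) can be met on every interval of length below $4c$. It suffices to take $b=\max\{\beta_u,3c\}$ and to require $\alpha_k\beta_k\le2c-(b-\beta_k)/2$ along with (10).

## 5. Counterexamples on long intervals

We now show that a bound of order $c$ on $\beta_u-\beta_l$ is needed wherever the interval lies. We first construct a closed curve along which the required normal vectors behave like subgradients of a convex function. One extra coordinate then turns them into normals of a polytope.

We regard $\mathbb C^{N+1}$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}\sum_j\bar x_jy_j$.

**Lemma 5.1.** *There are absolute constants $B\ge5$ and $C>0$ with the following property. Let $N\ge B^2$ be an integer, $0<c\le1/(BN)$, and $0<\lambda<2c$. Then there exist a linear mapping $A$ on $\mathbb C^{N+1}$, co-coercive with modulus $c$, and smooth $2\pi$-periodic functions $U:R\to\mathbb C^{N+1}$ and $\beta,H:R\to R$ such that:*

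*(i) $U$ is injective on $[0,2\pi)$, and $|\beta(t)-B|\le C/N$ for all $t$;*

*(ii) the functions*

$$w(t)=\frac{U(t+\lambda)-U(t)}\lambda,\qquad y=U+\beta w,\qquad\nu=-AU-w \tag{13}$$

*satisfy*

$$H(s)-H(t)>\langle\nu(t),y(s)-y(t)\rangle\quad\text{whenever }s-t\notin2\pi\mathbb Z. \tag{14}$$

**Proof.** All constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $B$, which is fixed at the end.

*Step 1: the curve and the mapping.* Put

$$\kappa=\frac1{N\sqrt B},\qquad T(t)=t+\frac\kappa N\cos Nt.$$

Thus $T'=1-\kappa\sin Nt$ and $T(t+2\pi)=T(t)+2\pi$. Define

$$(\omega_0,a_0,\chi_0)=(1,1,1),\qquad(\omega_j,a_j,\chi_j)=\Big(j,\frac1{Nj^2},2\Big),\quad1\le j\le N.$$

We shall use $c\le\kappa\le1/B$, $c\omega_j\le1/B$, and

$$\sum_{j\ge1}a_j\le\frac2N,\qquad\sum_{j\ge1}a_jj\le\frac2{\sqrt N}\le\frac2B,\qquad\sum_{j\ge0}a_j\omega_j^2=2. \tag{15}$$

Let

$$E_j(t)=\sqrt{a_j}\,e^{i\omega_jT(t)},\qquad U_j=\frac{E_j}{i\omega_j},\qquad A=\operatorname{diag}(5c\omega_j^2-i\chi_j\omega_j).$$

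The coordinate $U_0$ is injective on a period. The mapping $A$ is co-coercive with modulus $c$, since $c\omega_j\le1/5$ gives

$$5c\omega_j^2\ge c(25c^2\omega_j^4+\chi_j^2\omega_j^2).$$

Let $r(t)=(T(t+\lambda)-T(t))/\lambda$. Being an average of $T'$, it satisfies

$$|r-1|\le\kappa,\qquad|r'|\le\kappa N,\qquad r=1-\kappa\sin Nt+O(c).$$

By (13), $w_j=W_jE_j$ and $\nu_j=X_jE_j$, where

$$W_j=\frac{e^{i\omega_j\lambda r}-1}{i\omega_j\lambda}=r+O(c\omega_j),\qquad X_j=\chi_j+5ic\omega_j-W_j.$$

It follows that

$$X_0=\kappa\sin Nt+O(c),\qquad X_j=1+O(\kappa+cj)\quad(j\ge1). \tag{16}$$

Moreover, $W_j$ is a $1$-Lipschitz function of $r$. Hence, for all $j$,

$$|W_j'|\le B^{-1/2},\qquad|X_j(\tau)-X_j(t)|\le2\kappa\min\{1,N|\tau-t|\}. \tag{17}$$

*Step 2: the parameter.* We take $\beta(t)=B+\eta\cos Nt$ and choose $\eta$ so that $\langle\nu,y'\rangle$ has mean zero. Write $\mathcal M$ for the mean over a period. Then $\mathcal M\langle\nu,y'\rangle=I_0+\eta I_1$, where

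$$I_0=\mathcal M\langle\nu,U'\rangle+B\,\mathcal M\langle\nu,w'\rangle,\qquad I_1=\mathcal M\big[-N\sin Nt\,\langle\nu,w\rangle+\cos Nt\,\langle\nu,w'\rangle\big].$$

Since $U_j'=T'E_j$, (15) and (16) give $\langle\nu,U'\rangle=O(1/N)$. Integration by parts gives $\mathcal M\langle\nu,w'\rangle=\mathcal M\langle AU',w\rangle$. As $\operatorname{Im}W_j=O(c\omega_j)$,

$$\langle AU',w\rangle=T'\sum_ja_j\operatorname{Re}\big[(5c\omega_j^2+i\chi_j\omega_j)W_j\big]=O(c).$$

Thus $I_0=O(1/N)$.

Next, $w_j'=(W_j'+i\omega_jT'W_j)E_j$. From (15)–(17),

$$\langle\nu,w\rangle=\kappa\sin Nt+\sum_{j\ge1}a_j+O\Big(\frac1{BN}\Big),\qquad\langle\nu,w'\rangle=O\Big(\frac1B\Big).$$

Hence $I_1=-1/(2\sqrt B)+O(1/B)$. For large $B$ we may therefore set

$$\eta=-I_0/I_1=O(\sqrt B/N).$$

With this choice, $H(t)=\int_0^t\langle\nu,y'\rangle\,d\tau$ is $2\pi$-periodic.

*Step 3: inequality (14).* Differentiation gives $y_j'=Y_jE_j$, with

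$$Y_j=T'+\beta'W_j+\beta W_j'+i\omega_jT'\beta W_j.$$

The first three terms are $O(\sqrt B)$, and $\beta W_j=B+O((\sqrt B+\omega_j)/N)$. Therefore

$$Y_j=i\omega_jBT'+O\big(\sqrt B+\omega_j^2/N\big),\qquad|Y_j|=O(B\omega_j). \tag{18}$$

Fix $t$, and put $\sigma=T(\tau)-T(t)$ and $\mu=\min\{1,N|\sigma|\}$. Then $|\tau-t|\le2|\sigma|$ and $|1-e^{i\omega_j\sigma}|\le2\mu$. We have

$$\begin{aligned}\langle\nu(\tau)-\nu(t),y'(\tau)\rangle={}&\sum_ja_j\operatorname{Re}\big[\overline{(X_j(\tau)-X_j(t))}\,Y_j(\tau)\big]\\&+\sum_ja_j\operatorname{Re}\big[(1-e^{i\omega_j\sigma})\overline{X_j(t)}\,Y_j(\tau)\big].\end{aligned}$$

By (15)–(18), the first sum and the term $j=0$ of the second are both $O(\kappa B\mu)=O(\sqrt B\mu/N)$. For $j\ge1$,

$$\overline{X_j(t)}\,Y_j(\tau)=ijBT'(\tau)+O(\sqrt B+j^2/N),$$

and $\sum_{j\ge1}a_j(\sqrt B+j^2/N)=O(\sqrt B/N)$. Consequently,

$$\langle\nu(\tau)-\nu(t),y'(\tau)\rangle=\frac BN\,T'(\tau)\sum_{j=1}^N\frac{\sin j\sigma}j+O\Big(\frac{\sqrt B\,\mu}N\Big). \tag{19}$$

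By periodicity, it suffices to prove (14) when $0<|T(s)-T(t)|\le\pi$. Integrate (19) from $t$ to $s$. With $\sigma$ and $\mu$ now evaluated at $\tau=s$, this gives

$$H(s)-H(t)-\langle\nu(t),y(s)-y(t)\rangle=\frac BN\sum_{j=1}^N\frac{1-\cos j\sigma}{j^2}+O\Big(\frac{\sqrt B\,|\sigma|\mu}N\Big).$$

Every term of the sum is nonnegative, and each term with $j|\sigma|\le\pi$ is at least $2\sigma^2/\pi^2$. There are at least $\min\{N,1/|\sigma|\}$ such terms, so the sum is at least $2|\sigma|\mu/\pi^2$. The right-hand side is thus positive once $B$ is a sufficiently large absolute constant.

Fix such a $B$. Then $|\eta|\le C/N$ with $C$ absolute, which completes the proof. □

**Theorem 5.1.** *There is an absolute constant $K$ with the following property. Let $c>0$, $\lambda>0$, and $0<\beta_l<\beta_u$ with $\beta_u-\beta_l\ge Kc$. Then there exist a solvable problem $\mathrm{VI}(F,\Omega)$ in some $R^n$, with $F$ affine and co-coercive with modulus $c$, a point $u^0\in\Omega$, and a periodic sequence $\{\beta_k\}\subset[\beta_l,\beta_u]$, such that (3) with $\alpha_k=\lambda/\beta_k$ does not converge.*

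*If $\lambda<2c$, one can take $\Omega$ to be a polytope, with all $\alpha_k<1$ and with periodic iterates.*

**Proof.** If $\lambda\ge2c$, take $\Omega=R$, $F(u)=u/c$ and $u^0=1$. Then $u^k=(1-\lambda/c)^k$ does not converge. Suppose from now on that $\lambda<2c$.

*Normalization.* Multiplying $F$ by a positive number, and dividing $c,\lambda,\beta_l,\beta_u$ and all $\beta_k$ by it, leaves the iterates unchanged. It also preserves $\lambda/c$ and

$$z:=\frac{\beta_l+\beta_u}{2c}\ge\frac K2.$$

Rescale so that $\lambda=2\pi/M$, with $M$ a positive integer. Then $B/c=BM(\lambda/c)/(2\pi)$, which grows by less than $B$ when $M$ grows by one. Choose $M$ so that $|B/c-z|\le B$, and put $N=\lfloor1/(Bc)\rfloor$.

If $K$ is large enough, then $N\ge B^2$ and $1/N\le2Bc$. Lemma 5.1 applies and gives

$$|\beta(t)/c-z|\le B+2BC.$$

Requiring also $K/2>B+2BC+2$, we obtain $\beta(t)\in[\beta_l,\beta_u]$ and $\beta(t)>2c>\lambda$.

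*The problem.* From here on, let $U_k,y_k,\nu_k,H_k,\beta_k$ denote the values at $t=k\lambda$ of the functions in Lemma 5.1. These sequences are $M$-periodic, and $M\ge2$. With $\alpha_k=\lambda/\beta_k\in(0,1)$, (13) gives

$$U_{k+1}=(1-\alpha_k)U_k+\alpha_ky_k.$$

The recursion $h_{k+1}=(1-\alpha_k)h_k+\alpha_kH_k$ has an $M$-periodic solution, because its map over one period is a contraction. For $\varepsilon>0$, define in $\mathbb C^{N+1}\times R$

$$u^k=(U_k,\varepsilon h_k),\qquad\hat y^k=(y_k,\varepsilon H_k),$$

$$\Omega=\operatorname{conv}\{\hat y^0,\dots,\hat y^{M-1}\},\qquad F(x,\xi)=(Ax,1/\varepsilon).$$

The mapping $F$ is affine and satisfies (2). Since $\Omega$ is compact and convex, the problem has a solution.

By construction,

$$u^{k+1}=(1-\alpha_k)u^k+\alpha_k\hat y^k. \tag{20}$$

Hence $\operatorname{dist}(u^{k+1},\Omega)\le(1-\alpha_k)\operatorname{dist}(u^k,\Omega)$, and periodicity forces $u^k\in\Omega$.

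*The projections.* By (13),

$$\frac{u^k-\beta_kF(u^k)-\hat y^k}{\beta_k}=\Big(\nu_k,\ -\frac1\varepsilon+\frac{\varepsilon(h_k-H_k)}{\beta_k}\Big).$$

The inner product of this vector with $\hat y^m-\hat y^k$ is

$$\langle\nu_k,y_m-y_k\rangle-(H_m-H_k)+\frac{\varepsilon^2(h_k-H_k)(H_m-H_k)}{\beta_k}.$$

There are finitely many pairs $m\not\equiv k\pmod M$. By (14), this expression is negative for all of them when $\varepsilon$ is small. Thus $\hat y^k=P_\Omega[u^k-\beta_kF(u^k)]$, and (20) is exactly the iteration (3). Its iterates are periodic and, by Lemma 5.1(i), not constant. □

## 6. Conclusion

For co-coercive variational inequalities, the parameter in the residual direction need not stay below $4c$. With the steps (10), bounded away from zero, it may vary arbitrarily in any interval $[\beta_l,\beta_u]\subset(0,\infty)$ of length at most $(4+2\sqrt2)c$. On an interval of length at least $Kc$, no fixed value of $\alpha_k\beta_k$ works for all problems and all selections.

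We have not computed $K$, and the exact critical length remains open. The dimension of our counterexamples grows with $\beta_u/c$, so longer intervals may be usable in a fixed dimension or with a particular rule for $\beta_k$. As in [1], the step sizes require a valid co-coercivity modulus.
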